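# Risk-aware motion planning in the plane: high-precision algorithms and NP-hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A point robot moves in a planar polygonal scene. It pays path length in the safe zone, and $\int_0^\ell f$ for each uninterrupted stretch of length $\ell$ in the risk zone. Salzman, Hou and Srinivasa introduced this cost, took $f(x)=e^x$, and conjectured that the planar problem is NP-hard. We show that, for this penalty, the complexity depends on whether touching an obstacle ends the exposure. If it need not, the problem is NP-hard and has a fully polynomial approximation scheme. If it always does, that is, if the risk zone is open, then a $(1+\varepsilon)$-optimal path can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.

For open risk zones and $f(x)=1+x^k$, with $k>0$ a fixed rational, we find a sharp threshold. Such a high-precision algorithm exists for $k\le2$, while for $k>2$ the problem is NP-hard even without obstacles. The algorithm rests on an uncrossing inequality, which we prove by lifting cost-to-come values to a helix.

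## 1 Introduction

In *risk-aware motion planning* (RAMP), a robot may cross dangerous regions, but the price of each step grows with the time since it was last safe. Salzman, Hou and Srinivasa (2017) solved this problem on a given roadmap. They conjectured that the continuous problem is NP-hard already in the plane, and asked for a reduction and an approximation algorithm. An open-problem note is devoted to the same question (Salzman and Srinivasa 2016). To our knowledge it has remained open.

An analogy with optics shows what is at stake. In planar weighted regions, optimal paths refract like light, and two paths that meet can exchange their remaining parts. Paths from one source therefore need not cross, which keeps their types few. In RAMP, two paths that meet in the risk zone carry different exposure times, so an exchange can raise their total cost. A ray entering the risk zone may even have two locally optimal continuations, as in a birefringent crystal. If both can be globally optimal, repeated splitting may produce exponentially many competing paths.

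Whether this happens depends on a point where the two formulations differ. The 2017 paper takes the risk zone to be open, so obstacle boundaries are safe. We call such scenes *sheltered*. The 2016 note lets the robot remain exposed along an obstacle. Our results cover both. In the table, $L$ is the input length and $k$ is a fixed rational.

| Penalty | Sheltered scenes | General scenes |
|---|---|---|
| $e^x$ | $(1+\varepsilon)$-optimal in time $\mathrm{poly}(L,\log\frac1\varepsilon)$ | NP-hard |
| $1+x^k$, $0<k\le2$ | $(1+\varepsilon)$-optimal in time $\mathrm{poly}(L,\log\frac1\varepsilon)$ | NP-hard |
| $1+x^k$, $k>2$ | NP-hard, even without obstacles | NP-hard |

All six cases have a fully polynomial-time approximation scheme (FPTAS). Thus the conjecture holds in the model of the note. For sheltered scenes and $f=e^x$, no reduction with a relative gap of at least $2^{-\mathrm{poly}(L)}$ exists unless P = NP. This excludes the suggested approach in the style of Canny and Reif (1987).

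The results follow from two insights.

1. Let $\varphi$ be the inverse of $\ell\mapsto\int_0^\ell f$. For the first two rows, $\varphi(|t-t'|)$ is the chord length of a helix in Hilbert space whose chords never cross. In sheltered scenes this lets us uncross optimal paths, although we cannot exchange them at their crossing point (Sec. 4). The algorithm is built on this fact (Sec. 5).
2. Both continuations of a ray can be optimal if moving from one to the other is expensive enough. An obstacle between them achieves this, and so does an exponent $k>2$. A chain of such splits encodes Subset Sum (Sec. 6).

## 2 Related work

### 2.1 Planning under risk constraints

The algorithms of Salzman, Hou and Srinivasa (2017) are exact on a roadmap, but give no guarantee relative to the continuous optimum. A related model imposes a hard budget that is restored in the safe zone. Takei et al. (2015) treat it by numerical optimal control. Surur and Ornik (2026) select a sequence of safe polytopes by discretization, and then solve a convex program. Convexity along a fixed sequence also underlies graphs of convex sets (Marcucci et al. 2024). We use it too. The difficulty in our setting is finding the sequence.

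### 2.2 Planning in low dimensions

The weighted region problem has an algorithm that is polynomial in the input length and $\log(1/\varepsilon)$ (Mitchell and Papadimitriou 1991). Shortest paths are NP-hard in three dimensions (Canny and Reif 1987), and in the plane under a curvature constraint (Kirkpatrick, Kostitsyna and Polishchuk 2011). Our reduction borrows their idea of storing choices in small displacements of a path. Our search adapts the "one angle, one split" rule of Chen and Han (1990).

### 2.3 Lipschitz extension and rigidity

Helices in Hilbert space go back to von Neumann and Schoenberg (1941). The closest precedent for our use of them is due to Chu, Miller and Sheehy (2020). To analyze shortest paths with squared edge lengths, they lift points so that distances become square roots of differences in cost-to-come, and then apply the extension theorem of Kirszbraun (1934). We use their device with $\varphi$ in place of the square root.

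The rigidity of two crossing segments under a map that expands no pairwise distance is known (Demaine and Ku 2014, Lemma 1). With obstacles, we control only pairs that see each other. Lemma 3 handles this by combining the classical proof of Kirszbraun's theorem with a stress energy in the manner of Connelly (1982).

## 3 Problem formulation

A *scene* consists of:

- a compact region $\mathcal X_{\rm free}\subset\mathbb R^2$, triangulated by $n$ triangles with rational vertices;
- a union $\mathcal X_{\rm safe}$ of closed *cells* (vertices, edges and triangles);
- distinct safe vertices $x_s,x_g$ in the same component of $\mathcal X_{\rm free}$.

Its bit length is $L$. We set $\mathcal X_{\rm risk}=\mathcal X_{\rm free}\setminus\mathcal X_{\rm safe}$, and call a cell *risky* if it is not contained in $\mathcal X_{\rm safe}$. The scene is *sheltered* if $\partial\mathcal X_{\rm free}\subseteq\mathcal X_{\rm safe}$, or equivalently if $\mathcal X_{\rm risk}$ is open in the plane. It has *no obstacles* if $\mathcal X_{\rm free}$ is a box with safe boundary.

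A *penalty* is a continuous, strictly increasing function $f$ on $[0,\infty)$ with $f(0)=1$. Put $F(\ell)=\int_0^\ell f$ and $\varphi=F^{-1}$. Let $\gamma$ be a rectifiable path in $\mathcal X_{\rm free}$ with safe endpoints. An *excursion* of $\gamma$ is a subpath with safe endpoints and risky interior. If the excursions have lengths $\ell_i$, then

$$c(\gamma)=(\text{length of the safe part of }\gamma)+\sum_iF(\ell_i).$$

**P1** *Planar RAMP.* For a fixed penalty $f$ and a given scene, find a path from $x_s$ to $x_g$ of minimal cost, denoted OPT.

For $f=e^x$, an exact algebraic answer may not exist. Suppose an optimal path crosses a risky strip obliquely, with incidence angle $\theta_0$, refraction angle $\theta$ and exposure $\ell$. Stationarity gives $e^\ell\sin\theta=\sin\theta_0$. By the Hermite–Lindemann theorem, its breakpoints cannot both be algebraic. We therefore ask for a prescribed accuracy $\varepsilon\in(0,1)$, and count bit operations.

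**Theorem 1.** *Let $f=e^x$, or $f=1+x^k$ with rational $0<k\le2$. In a sheltered scene, a path of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in time polynomial in $L$ and $\log(1/\varepsilon)$.*

**Theorem 2.** *Let $f=e^x$, or $f=1+x^k$ with rational $k>0$. In every scene, such a path can be computed in time polynomial in $L$ and $1/\varepsilon$.*

**Theorem 3.** *Let $f$ be an unbounded penalty that is real-analytic on $(0,\infty)$, with $f$ and $F$ computable in polynomial time on compact subintervals. Deciding whether OPT is at most a given rational is NP-hard*

*(a) for general scenes, and*

*(b) for scenes with no obstacles, provided that $xf'(x)>f(x)\,(f(x)^2-1)$ for some $x>0$.*

*In both cases, no algorithm has the guarantee of Theorem 1 unless P = NP.*

For $f=1+x^k$, the two sides in (b) are $kx^k$ and $(2+o(1))x^k$ as $x\to0$. So (b) applies whenever $k>2$.

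## 4 Preliminaries

### 4.1 Properties of the cost function

The function $F$ is convex and superadditive, and $F(\ell)\ge\ell$. This gives the following.

**Observation 1.** *A path of length $\ell$ has cost between $\ell$ and $F(\ell)$. Cost is invariant under reversal, and additive under concatenation at safe points.*

**Lemma 1.** *Any two safe points in one component are joined by an optimal path. Between two visits to a safe cell, every optimal path runs straight inside that cell. It consists of $O(n)$ segments in safe cells and $O(n)$ excursions, and each excursion is a Euclidean shortest path in $\mathcal X_{\rm free}$.*

**Proof:** Scan any path from its start. If the current point lies in an unused safe cell, mark that cell as used, and replace the path up to its last visit to the cell by a segment. Otherwise follow the path until it reaches an unused safe cell. This portion is a single excursion, and we replace it by a shortest path.

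Charge each segment its length, and each shortest path $F$ of its length. By Observation 1, the total charge is at least the new cost and at most the old cost. There are $O(n)$ pieces, and their charge is continuous in their endpoints. So the infimum is attained, by compactness. Finally, any of these replacements lowers the cost if it shortens the path. Hence optimal paths have the stated form. □

### 4.2 Helical penalties

Call $f$ *helical* if every finite set of reals can be mapped to *affinely independent* points $\Gamma(t)$ of a Euclidean space so that
$$|\Gamma(t)-\Gamma(t')|=\varphi(|t-t'|).$$

**Lemma 2.** *The penalties $1+x^k$ with $0<k\le2$ are helical. For $0\le\delta<1$, so is the penalty $f_\delta$ determined by*
$$\varphi_\delta(t)=(1-\delta)\ln(1+t)+\delta t.$$
*In particular, $f_0=e^x$ is helical.*

**Proof:** Let $\Omega$ be the open first quadrant of $\mathbb C$. We first check that $\varphi$ continues analytically to a map $\Omega\to\Omega$. This is immediate for $\varphi_\delta$.

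For $F(\ell)=\ell+\ell^{k+1}/(k+1)$, we have $\operatorname{Im}F'>0$ on the convex set $\Omega$, so $F$ is injective there. Moreover, $F$ tends to infinity at infinity, preserves the positive real axis, and maps the positive imaginary axis into $\{\operatorname{Re}\le0\}$. Hence $F(\Omega)\cap\Omega$ is open and closed in $\Omega$. It contains points just above the real axis, so it equals $\Omega$. The inverse of $F$ is the required continuation.

Thus $\psi(x)=\varphi(\sqrt x)^2$ is nonnegative on $(0,\infty)$, vanishes at $0$, and continues to the upper half-plane with nonnegative imaginary part. Every such function has the form
$$\psi(x)=bx+\int_{(0,\infty)}\frac{x}{x+\lambda}\,d\mu(\lambda),$$
with $b\ge0$ and $\mu$ a positive measure (Schilling, Song and Vondraček 2012, Theorem 6.2). Here $\mu\ne0$, because $\varphi$ is not linear.

Take distinct reals $t_i$, and coefficients $\alpha_i$ that sum to zero and are not all zero. Then
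$$\sum_{i,j}\alpha_i\alpha_j\varphi(|t_i-t_j|)^2=-2b\Big(\sum_i\alpha_it_i\Big)^2-\int\sum_{i,j}\frac{\lambda\,\alpha_i\alpha_j}{\lambda+(t_i-t_j)^2}\,d\mu(\lambda)<0,$$
since $\lambda/(\lambda+t^2)$ is the Fourier transform of a positive function. This says that the Gram matrix determined by the prescribed distances, with one of the points as origin, is positive definite. □

### 4.3 Unfoldings and roadmaps

From here through Sec. 5.4, the scene is sheltered and $f$ is helical. Risky vertices are interior to the risk zone, so we retriangulate without them. **All vertices are now safe.**

An *unfolding* $P$ is a finite collection of copies of triangles, glued in a tree pattern. Each gluing copies an adjacency of the scene, and each side is glued at most once. Thus $P$ is a disk with all its vertices on its boundary. It behaves like a simple polygon, although its projection to the plane may overlap itself. In particular, Euclidean shortest paths in $P$ are unique, bend only at vertices, and have the usual funnel structure (Hershberger and Snoeyink 1994).

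Safety, cost and the distance $|xy|$ are inherited from the projection, and Lemma 1 holds in $P$. The excursions of an optimal path are now segments. A segment with safe endpoints and risky relative interior is a *hop*. We write $D_P$ for optimal cost in $P$.

A *sample* $Z$ is a finite set of safe points on the edges of $P$ that includes all vertices. Two points $x,y\in Z$ are joined by a *link* in two cases:

- they share a safe cell, and the link has weight $|xy|$;
- $xy$ is a hop, and the link has weight $F(|xy|)$.

We write $D_Z$ for distance in this roadmap. Clearly $D_Z(x,y)\ge D_P(x,y)\ge|xy|$.

**Observation 2.** *Let $Q\subseteq P$ consist of risky triangles glued along risky edges. The shortest path in $Q$ between $x,y\in Z$, subdivided at the points of $Z$, consists of links. If its length is $\ell$, then $D_Z(x,y)\le F(\ell)$.*

Indeed, each piece either runs through the interior of $Q$, which is risky, or lies along an edge.

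### 4.4 Uncrossing

**Lemma 3.** *Let $\Phi$ map a sample $Z$ to a Euclidean space, with $|\Phi(x)-\Phi(y)|\le|xy|$ on every link. Let $o$ be a risky interior point of $P$. Let $Z_o$ consist of those $z\in Z$ that are joined to $o$ by a segment that is risky except at $z$. Then some point $\xi$ satisfies $|\xi-\Phi(z)|\le|oz|$ for all $z\in Z_o$.*

**Proof:** Put the origin at $o$, and regard the points of $Z_o$ as planar vectors. Their directions are distinct. Choose $\xi$ to minimize
$$r=\max_{z\in Z_o}\frac{|\Phi(z)-\xi|}{|z|},$$
and suppose that $r>1$. Set $u_z=(\Phi(z)-\xi)/r$, so that $|u_z|\le|z|$. Call $z$ *active* if equality holds. We claim that distinct active points satisfy
$$\langle u_z,u_{z'}\rangle>\langle z,z'\rangle.\tag{1}$$

If $z$ and $z'$ have opposite directions, then $zz'$ is a link. So $|u_z-u_{z'}|<|z-z'|$, which gives (1).

Otherwise, let $Q$ be the union of the risky triangles reachable from $o$ across risky edges. Both $z$ and $z'$ see $o$ through the interior of $Q$. So the shortest path between them in $Q$ is a chain inside the triangle $ozz'$, bent towards $o$. By Observation 2, it is a sequence of links $z=z_0,\dots,z_m=z'$. Each inner point $z_j$ belongs to $Z_o$ and lies in the triangle $oz_{j-1}z_{j+1}$.

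Orient the chain so that $\omega_j=1/\det(z_j,z_{j+1})$ is positive. For $0<j<m$, put
$$\nu_j=\omega_{j-1}\omega_j\big[\det(z_{j-1},z_{j+1})-\det(z_{j-1},z_j)-\det(z_j,z_{j+1})\big]\ge0.$$
The linear dependence among three planar vectors reads
$$\omega_{j-1}(z_{j-1}-z_j)+\omega_j(z_{j+1}-z_j)=\nu_jz_j.\tag{2}$$
For vectors $u_0,\dots,u_m$, define the energy
$$E(u)=\sum_{0\le j<m}\omega_j|u_{j+1}-u_j|^2+\sum_{0<j<m}\nu_j|u_j|^2 .$$

Take $u_j=u_{z_j}$. Since $r>1$, we have $E(u)<E(z)$. Write $z_j=\alpha_jz_0+\beta_jz_m$, and set $\bar u_j=\alpha_ju_0+\beta_ju_m$. The sequence $\bar u$ satisfies (2), so it minimizes the convex function $E$ among sequences with ends $u_0,u_m$. Summation by parts gives
$$\begin{aligned}E(\bar u)&=\omega_0\langle u_0,u_0-\bar u_1\rangle+\omega_{m-1}\langle u_m,u_m-\bar u_{m-1}\rangle\\&=A|u_0|^2+B|u_m|^2-C\langle u_0,u_m\rangle .\end{aligned}$$
Here $A,B,C$ depend only on the chain, and $C=\omega_0\beta_1+\omega_{m-1}\alpha_{m-1}>0$. The same formula with $z_0,z_m$ gives $E(z)$. Both ends are active and $E(\bar u)\le E(u)<E(z)$, so (1) follows.

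By the minimality of $r$, some convex combination $\sum\lambda_zu_z$ over active points vanishes. Otherwise we could move $\xi$ closer to all their images at once. No active $u_z$ is zero, so at least two coefficients are positive. Now (1) gives
$$0=\Big|\sum\lambda_zu_z\Big|^2>\Big|\sum\lambda_zz\Big|^2,$$
a contradiction. □

**Lemma 4 (uncrossing).** *Let the safe points $a,a',b,b'$ appear in this cyclic order on $\partial P$, in either orientation and with coincidences allowed. Then*
$$D(a,b')+D(a',b)\le D(a,b)+D(a',b').\tag{3}$$
*This holds for $D=D_P$, and for $D=D_Z$ whenever the sample $Z$ contains the four points.*

**Proof:** Let $D=D_Z$, and suppose that (3) fails. Take shortest roadmap paths $\pi$ from $a$ to $b$ and $\pi'$ from $a'$ to $b'$. They meet at some point $o\in P$.

If they share a point of $Z$, exchanging their tails there gives (3). Suppose next that $o$ is safe and not in $Z$. Then $o$ is interior to safe links $xy$ of $\pi$ and $x'y'$ of $\pi'$, both lying in the smallest cell that contains $o$. Replacing them by $xy'$ and $x'y$ gives (3).

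So $o$ is interior to hops $xy$ of $\pi$ and $x'y'$ of $\pi'$. It is also interior to $P$, since otherwise both hops would be the same boundary edge.

As (3) fails, there is a number $t$ with
$$D(a,b)-D(a',b)<t<D(a,b')-D(a',b').$$
The function $V=\min\{D(a,\cdot),\ t+D(a',\cdot)\}$ is $1$-Lipschitz for $D$. For a node $z$ of $\pi$,
$$t+D(a',z)\ge t+D(a',b)-D(z,b)>D(a,z),$$
so $V(z)=D(a,z)$. In the same way, $V=t+D(a',\cdot)$ on $\pi'$. We may therefore choose $t$ so that $V(x),V(y),V(x'),V(y')$ are distinct.

Let $\Phi=\Gamma\circ V$. On every link $zz'$,
$$|\Phi(z)-\Phi(z')|=\varphi(|V(z)-V(z')|)\le\varphi(F(|zz'|))=|zz'|,$$
with equality on $xy$ and on $x'y'$. The point $\xi$ of Lemma 3 satisfies
$$|\xi-\Phi(x)|+|\xi-\Phi(y)|\le|xy|=|\Phi(x)-\Phi(y)|.$$
So $\xi$ lies on the chord $\Phi(x)\Phi(y)$. It likewise lies on $\Phi(x')\Phi(y')$, contradicting affine independence.

For $D_P$, take a sample whose roadmap contains optimal paths from $a$ to $b$ and from $a'$ to $b'$. One exists by Lemma 1. Then apply (3) for $D_Z$, and use $D_P\le D_Z$. □

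## 5 Minimal-cost path-finding algorithms

We use Lemma 4 three times: to confine optimal paths to small unfoldings (Sec. 5.1), to plan within one unfolding (Sec. 5.2), and to prune the search among unfoldings (Sec. 5.3).

### 5.1 Refined scene

Let $\mathcal N=\mathbb R^2\setminus\mathcal X_{\rm risk}$. Compute a minimum spanning tree on the components of $\mathcal N$, weighted by Euclidean distance. Realize each tree edge by a shortest segment $uv$ with rational endpoints, called a *bridge*. Deleting that tree edge splits $\mathcal N$ into two *sides* at distance exactly $|uv|$. In particular, a bridge is a hop.

Bridges do not cross. Given two bridges, name their ends so that $u'v'$ is on the $u$-side of $uv$, and $uv$ is on the $u'$-side of $u'v'$. Then $|u'v|\ge|uv|$ and $|uv'|\ge|u'v'|$. A crossing would make the sum of the left sides smaller than the sum of the right sides.

Retriangulate so that the bridges are edges, keeping all vertices safe. A *block* is either a safe triangle, or a maximal set of risky triangles connected across risky non-bridge edges. The connections within a block form a tree. Indeed, a cycle would give a closed curve that avoids $\mathcal N$ and the bridges, yet separates two vertices. This is impossible, since $\mathcal N$ together with the bridges is connected.

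An unfolding is *full* if each boundary edge is safe or is a bridge. It is then a tree of copies of blocks. Completing the blocks of an unfolding with $N$ triangles gives its smallest full extension, which has $O(nN)$ triangles.

**Lemma 5.** *If $P\subseteq P'$ are full unfoldings, then $D_P(s,g)=D_{P'}(s,g)$ for all vertices $s,g$ of $P$.*

**Proof:** We may assume that $P'$ adds one block along an edge $uv$. If $uv$ is safe, Lemma 1 applies. So let $uv$ be a bridge, write $D=D_{P'}$, and suppose that an optimal path from $s$ to $g$ leaves $P$.

A hop cannot cross $uv$ twice. So the path visits a safe point $b\ne u,v$ of the new block, and this point lies on $\partial P'$. Name $u,v$ so that the cyclic order is $s,u,b,v,g$. Lemma 4 gives
$$D(s,v)+D(u,b)\le D(s,b)+D(u,v),$$
$$D(s,g)+D(b,v)\le D(s,v)+D(b,g).$$
Adding these and using $D(s,g)=D(s,b)+D(b,g)$, we get
$$D(u,b)+D(b,v)\le D(u,v)\le F(|uv|).$$
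However, a path from $u$ through $b$ to $v$ has an excursion between the two sides of $\mathcal N$. This excursion costs at least $F(|uv|)$ and lies wholly before or wholly after $b$. The other half of the path has positive cost, a contradiction. □

### 5.2 Minimal-cost planning in one unfolding

Even in one unfolding the problem is not convex, because the robot chooses which boundary edges to touch in order to reset its exposure. We optimize the stretches between touches independently, and use uncrossing to join them.

**Lemma 6.** *Let $s,g$ be vertices of an unfolding $P$ with $N$ triangles. By solving $O(N^2)$ convex programs in $O(N)$ variables to additive error $\eta$, we can construct a sample $Z$ of size $O(N^3)$ with*
$$D_Z(s,g)\le D_P(s,g)+O(N\eta).$$

**Proof:** If a safe interior edge does not strictly separate $s$ from $g$, delete a part beyond it that contains neither. By Lemma 1, this preserves $D_P(s,g)$. Repeat until every safe interior edge strictly separates them.

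*The programs.* A *contact* is a vertex or a safe boundary edge. We regard a vertex as having two equal ends. Choose triangles $T,T'$, contacts $A\subset T$ and $A'\subset T'$, an end $u$ of $A$, and an end $v$ of $A'$. The variables are:

- a point $y\in A$ and a point $y'\in A'$;
- one point on each risky edge crossed by the tree path from $T$ to $T'$;
- two points on each safe edge crossed by that tree path.

They define a polygonal path $u,y,\dots,y',v$. Cut it at $y$, at $y'$, and at the points chosen on safe edges. Charge each part that runs through a sequence of risky triangles $F$ of its length. Charge each remaining part its length. The total charge is convex, because $F$ is convex and increasing.

Minimize each charge to within $\eta$. Let $Z$ consist of the vertices and the cut points of all the solutions. By Observation 2, $D_Z(u,v)$ is at most the charge of the solution found.

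*Splitting an optimal path.* Let $\pi$ be optimal from $s$ to $g$. By Lemma 1, we can cut it at safe boundary points $y_0=s,\dots,y_h=g$, with $h=O(N)$, so that each piece $\pi_i=\pi[y_i,y_{i+1}]$ lies in an edge or avoids $\partial P$ except at its ends. Let $A_i$ be the smallest cell containing $y_i$. It is a contact. For any labeling $u_i,v_i$ of the ends of the $A_i$, we claim that
$$D_Z(u_i,v_{i+1})\le|u_iy_i|+c(\pi_i)+|y_{i+1}v_{i+1}|+\eta.\tag{4}$$

If $\pi_i$ lies in a safe edge, this is the triangle inequality. If it lies in a risky edge, it is that whole edge, which is a link.

Consider any other piece. The path $\pi$ meets each safe interior edge in one point or segment, and passes there for good to the side of $g$. Also, $\pi_i$ cannot cross a risky edge and return. To turn, it would have to reach a safe interior edge beyond it, which it would then cross for good. Thus $\pi_i$ follows a tree path of triangles. Extended to $u_i$ and $v_{i+1}$, it is feasible for one of the programs, with charge $|u_iy_i|+c(\pi_i)+|y_{i+1}v_{i+1}|$. This proves (4).

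*Joining the pieces.* For $i=h-1,\dots,0$, label the ends of $A_i$ so that $s,u_i,v_i,v_{i+1}$ are in cyclic order. This is possible because no vertex lies in the interior of a boundary edge. Lemma 4 gives
$$D_Z(s,v_{i+1})\le D_Z(s,v_i)+D_Z(u_i,v_{i+1})-|u_iv_i|.$$
Since $|u_iy_i|+|y_iv_i|=|u_iv_i|$, induction with (4) yields
$$D_Z(s,v_i)\le c(\pi[s,y_i])+|y_iv_i|+i\eta .$$
Taking $i=h$ completes the proof. □

### 5.3 Minimal-cost planning via sleeve search

Fix a vertex $s$. A *sleeve* is a sequence $\sigma=(T_0,\dots,T_j)$ of triangles in which $s\in T_0$, consecutive triangles share an edge, and $T_{i+1}\ne T_{i-1}$. We view it as an unfolding.

For a vertex $z$ of $T_j$, let $\mathrm{val}(\sigma,z)$ be the optimal cost from the copy of $s$ in $T_0$ to the copy of $z$ in $T_j$, within a full unfolding that contains $\sigma$. By Lemma 5, the choice of that unfolding does not matter. By Lemma 6 and Dijkstra's algorithm, we can compute this value and a corresponding path to any additive error $\eta$.

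**Algorithm 1** (sleeve search from $s$).

1. Let $\mathcal S_0$ and $\mathcal S_1$ contain all sleeves with one and two triangles, respectively.
2. For $j=1,\dots,J-1$, where $J=\Theta(n^2)$ is large enough, group the sleeves of $\mathcal S_j$ by their last two triangles $(T,T')$. Build $\mathcal S_{j+1}$ by treating each group as follows.
   - Glue the sleeves along their common final portions. Order their copies of $s$ along the boundary, from the left end of $T\cap T'$ to its right end, as seen when entering $T'$. Break ties arbitrarily.
   - Let $z$ be the vertex of $T'$ outside $T$. Let $\sigma^*$ have the least computed value of $\mathrm{val}(\cdot,z)$.
   - Extend $\sigma^*$ across both remaining sides of $T'$. Extend the sleeves to its left across the left side only, and those to its right across the right side only. Skip any side that has no neighboring triangle.
3. For each vertex $g$, return the best computed path over all generated sleeves whose last triangle contains $g$.

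There are $O(n)$ groups, and only one sleeve in each can branch. Hence $|\mathcal S_j|=O(jn)$ for $j\ge1$.

**Lemma 7.** *Suppose an optimal path $\pi$ between vertices $s$ and $g$ passes through no other vertex. Then Algorithm 1 returns a path from $s$ to $g$ of cost at most $c(\pi)+O(J\eta)$.*

**Proof:** By Lemma 1, $\pi$ has $O(n)$ segments. So it passes through a sequence of $O(n^2)$ triangles in which consecutive ones share an edge. Unfold this sequence, reusing a copy whenever one is already glued in place. The tree path from the first copy to the last is a sleeve $(T_0,\dots,T_h)$ with $h\le J$. By Lemma 5, its value at $g$ is at most $c(\pi)$. If $h=0$ we are done.

Let $\tau_j=(T_{j+1},\dots,T_h)$. We show that for $1\le j\le h$, some $\sigma\in\mathcal S_j$ ends in $T_{j-1},T_j$ and satisfies
$$\mathrm{val}(\sigma\tau_j,g)\le c(\pi)+2j\eta .$$
This is clear for $j=1$. It passes to $j+1$ if $\sigma$ is extended to $T_{j+1}$.

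Otherwise, by symmetry, $T_{j+1}$ lies across the left side of $T_j$, and $\sigma$ is to the right of $\sigma^*$. Attach $\tau_j$ to the glued group and take a full extension. On its boundary, the start of $\sigma$, the start of $\sigma^*$, $g$ and $z$ appear in this cyclic order. Lemma 4 gives
$$\mathrm{val}(\sigma,z)+\mathrm{val}(\sigma^*\tau_j,g)\le\mathrm{val}(\sigma\tau_j,g)+\mathrm{val}(\sigma^*,z).$$
By the choice of $\sigma^*$, we have $\mathrm{val}(\sigma^*,z)\le\mathrm{val}(\sigma,z)+2\eta$. So the extension of $\sigma^*$ to $T_{j+1}$ continues the induction. □

Run Algorithm 1 from every vertex. Then find a shortest route from $x_s$ to $x_g$ in the graph whose edges are the returned paths. An optimal path splits at vertices into $O(n)$ optimal paths covered by Lemma 7. The result therefore costs at most $\mathrm{OPT}+O(n^3\eta)$.

### 5.4 Computational complexity

**Proof of Theorem 1:** After rescaling $\eta$, the algorithm attains additive error $\eta$ using polynomially many convex programs and roadmap searches, each to accuracy $\eta/\mathrm{poly}(n)$. Each program ranges over a cube of edge parameters.

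A convex function with a polynomial-time evaluation oracle can be minimized over a cube in time polynomial in the dimension and in the logarithms of its Lipschitz constant and the inverse accuracy (Grötschel, Lovász and Schrijver 1988, Sec. 4.3). The solution is rational, so links can be identified exactly.

For $f=1+x^k$, the Lipschitz constants are $2^{\mathrm{poly}(L)}$, and $\mathrm{OPT}\ge|x_sx_g|\ge2^{-\mathrm{poly}(L)}$. This proves the theorem for these penalties.

For $f=e^x$, costs can be doubly exponential in $L$, so we moderate the penalty first. Choose a rational $\eta\le\varepsilon\min\{1,|x_sx_g|\}/20$ within a factor of two of this bound. For a guess $M=2^\mu$, with $\mu\ge0$ an integer, set $\delta=\eta/M$ and use the helical penalty $f_\delta$ of Lemma 2. Its cost $c_\delta$ is at most $c$.

Measure costs in units of $M$. The function $F_\delta/M$ is $(1/\eta)$-Lipschitz. Its value at $\ell$ is the root $\tau$ of
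$$\ell=(1-\delta)\ln(1+2^\mu\tau)+\eta\tau .$$
We have $\ln(1+2^\mu\tau)=\mu\ln2+\ln(\tau+2^{-\mu})$, so bisection approximates this root in polynomial time even with $\mu$ written in binary. We thus obtain a path $\gamma$ with $c_\delta(\gamma)\le\mathrm{OPT}+\eta M$.

Estimate $c_\delta(\gamma)$ to within $\eta M$, and *accept* $\mu$ if the estimate is at most $2M$. Every guess with $M\ge\mathrm{OPT}$ is accepted. If $\mu$ is accepted, each excursion of $\gamma$ has $t=F_\delta(\ell)\le3M$. Then $\delta t\le3\eta$ and $\delta(1+t)\le4\eta$, so
$$e^\ell-1\le(1+t)e^{\delta t}-1\le t+2\delta t(1+t)\le(1+8\eta)\,t.$$
Hence $c(\gamma)\le(1+8\eta)c_\delta(\gamma)$.

By Observation 1, $\log\mathrm{OPT}\le2^{\mathrm{poly}(L)}$. In polynomially many steps, binary search finds an accepted $\mu$ such that $\mu=0$ or $\mu-1$ is rejected. Then $M\le\max\{1,2\,\mathrm{OPT}\}$, and
$$c(\gamma)\le(1+8\eta)(\mathrm{OPT}+\eta M)\le(1+\varepsilon)\mathrm{OPT}.\qquad\square$$

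### 5.5 Approximate planning in general scenes

Here we discretize the safe edges, as Salzman and Srinivasa (2016) suggested. Using intervals as nodes lets us pay for rounding in the safe zone, where it is not amplified.

**Proof of Theorem 2:** By Lemma 1, the length of an optimal path lies between $|x_sx_g|$ and $O(n^2)$ times the diameter of the scene. Try all powers of two in this range, including its rounded-up end, and keep the best result. One guess $\lambda$ is at least this length and at most $2\,\mathrm{OPT}$.

Clip the safe edges to the square of half-side $\lambda$ centered at $x_s$. Cut each into $O(n/\varepsilon)$ intervals of length at most $h=\varepsilon\lambda/(Cn)$, where $C$ is a large constant. Add the safe vertices as degenerate intervals.

Build a graph on the intervals. If two intervals share a safe cell, their edge has weight $h$ plus their distance. Otherwise it has weight $h+F(\ell)$, where $\ell$ is their shortest-path distance in $\mathcal X_{\rm free}$. Such a shortest path can be found in a visibility graph on the vertices, the interval endpoints, and their perpendicular projections onto the two intervals.

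A route in this graph yields a path of no greater cost, since the terms $h$ pay for sliding within intervals. Conversely, Lemma 1 gives a route with $O(n)$ edges and weight at most $\mathrm{OPT}+O(nh)\le(1+\varepsilon/2)\mathrm{OPT}$.

All weights are at least $h$. So polynomially many bits of $\ell$ determine each weight to relative error $\varepsilon/\mathrm{poly}(n,1/\varepsilon)$. Dijkstra's algorithm, run in floating point with exponents of polynomial length, completes the proof. □

## 6 Hardness

We prove Theorem 3 by a reduction from Subset Sum. We are given positive integers $a_1,\dots,a_m$ with sum $S$, and an integer $0\le t\le S$. The question is whether some subset sums to $t$. All constants below depend only on $f$.

### 6.1 Refraction across a gap

Fix rationals $p,q>0$ with $p^2+q^2=1$. For a subpath with displacement $(w,y)$, its *reduced cost* is its cost minus $qw+py$. Its *drift* is $y-wp/q$. Safe motion in direction $(q,p)$ contributes to neither.

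A hop with $w>0$ and length $\ell$ has reduced cost
$$H(w,y)=F\big(\sqrt{w^2+y^2}\big)-qw-py.$$
We have $H_{yy}\ge w^2/\ell^3>0$, and $H\to\infty$ as $|y|\to\infty$. So $H(w,\cdot)$ has a unique minimizer $y(w)$, which is analytic in $w$. The polar coordinates $(\ell,\theta)$ of $z(w)=(w,y(w))$ satisfy
$$f(\ell)\sin\theta=p.\tag{5}$$
As $w$ grows, $\ell$ strictly increases and $\theta$ strictly decreases. Let $G(w)$ and $R(w)$ be the reduced cost and the drift of the hop $z(w)$. Then $G'(w)=\sqrt{f(\ell)^2-p^2}-q>0$.

**Lemma 8.** *The map*
$$\Psi(w_1,w_2)=\big(G(w_1)+G(w_2),\ R(w_1)+R(w_2)\big)$$
*has a nonsingular Jacobian on a dense open subset of $(0,\infty)^2$.*

**Proof:** The determinant is analytic. If it vanished identically, $R'/G'$ would be constant, and $R$ would be an affine function of $G$. But as $w\to\infty$, we have $G(w)/w\ge F(w)/w-1\to\infty$, while $R(w)/w=\tan\theta-p/q\to-p/q\ne0$. □

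### 6.2 The skeleton

In case (a), take $x=1$ and $p=3/5$. In case (b), take $x$ as in the theorem. By (5), the curve $z$, parametrized by $\ell$, has squared speed
$$1+\Big(\frac{\ell f'(\ell)}{f(\ell)}\Big)^2\frac{p^2}{f(\ell)^2-p^2}.$$
The hypothesis in (b) says that this exceeds $f(x)^2$ at $\ell=x$ and $p=1$. Choose $p<1$ so that it still does.

Let $z_0$ be the point of the curve with $|z_0|=x$. Choose rationals $w_1<w_2$ at which $\Psi$ is nonsingular, such that $u=z(w_1)$ and $v=z(w_2)$ are within a small constant $\tau$ of $z_0$. These vectors are not parallel, and $|u|<|v|$. In case (b), for small $\tau$, the speed bound gives
$$F(|v|)-F(|u|)<|v-u|.\tag{6}$$

The *skeleton* consists of the points
$$A_i=i(u+v)\quad(0\le i\le m),\qquad B_i=A_{i-1}+u,\quad C_i=A_{i-1}+v\quad(1\le i\le m).$$
The ordered pairs $A_{i-1}B_i$, $B_iA_i$, $A_{i-1}C_i$ and $C_iA_i$ are *intended*. Define a potential by $U(A_0)=0$ and $U(Y)-U(X)=F(|XY|)$ for intended pairs $XY$. This is consistent, since both branches use $u$ and $v$ once each.

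In case (a), place an obstacle in each parallelogram $A_{i-1}B_iA_iC_i$. It is a rational convex quadrilateral, nested between the copies of the parallelogram shrunk by $1/2$ and by $2/3$ about its center. In case (b) there are no obstacles.

**Lemma 9.** *For small enough $\tau$, there are constants $\kappa,\rho_0>0$ with the following property. Let $XY$ be an unintended pair of distinct skeleton points. If a collision-free path of length $\ell$ starts within $\rho_0$ of $X$ and ends within $\rho_0$ of $Y$, then*
$$F(\ell)\ge U(Y)-U(X)+\kappa.$$

**Proof:** Put $A_i$ in layer $2i$, and $B_i,C_i$ in layer $2i-1$. Let $j$ be the layer of $Y$ minus the layer of $X$. Pairs with $j=1$ are intended. If $j<0$ or $XY=C_iB_i$, then $U(Y)-U(X)$ is at most a negative constant.

Suppose $j\ge2$. Then $Y-X$ is a sum of $j$ vectors from $\{u,v\}$. Taking $\rho_0\le\tau$, we get $\ell\ge j(x-2\tau)$. By convexity,
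$$F(\ell)-\big(U(Y)-U(X)\big)\ge j\big[\tfrac12F(2x-4\tau)-F(x+\tau)\big].$$
The bracket is positive for small $\tau$, because $F(2x)>2F(x)$.

The remaining pair is $B_iC_i$, with potential difference $F(|v|)-F(|u|)=O(\tau)$. In case (b), use (6) and $F(\ell)\ge|v-u|-2\rho_0$, with $\rho_0$ small. In case (a), for small $\rho_0$, the path must cross the line $A_{i-1}A_i$ outside the obstacle. The crossing is at distance at least $|u+v|/4$ from the center, while both endpoints are within $O(\tau)$ of the center. So $F(\ell)\ge x-O(\tau)$, which suffices. □

### 6.3 Encoding the numbers

Set
$$\rho=\kappa_1/m^2,\qquad\delta=\kappa_2\rho/S,\qquad\beta=\kappa_3\delta^2/m^2,$$
where $\kappa_1,\kappa_2,\kappa_3$ are sufficiently small positive rationals. Write $(G_0,R_0)=\Psi(w_1,w_2)$. By the inverse function theorem, there are rationals $w_{1,i},w_{2,i}$ within $\rho/4$ of $w_1,w_2$ such that
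$$\big\|\Psi(w_{1,i},w_{2,i})-(G_0,\ R_0+\delta a_i)\big\|_\infty\le\beta.\tag{7}$$
They can be found in polynomial time. We evaluate $y(w)$ by bisection, and run the contraction iteration from the proof of that theorem with a fixed rational approximation of the Jacobian.

Let $W=w_1+w_2+4\rho$. Replace each skeleton point by an *island*, a closed axis-parallel rectangle with the following horizontal extent.

| Island | Horizontal extent |
|---|---|
| $A_i$ | $[\,iW,\ iW+2\rho\,]$ |
| $B_i$ | $[\,(i-1)W+2\rho+w_1,\ iW-w_2\,]$ |
| $C_i$ | $[\,(i-1)W+2\rho+w_{2,i},\ iW-w_{1,i}\,]$ |

The branch through $B_i$ crosses gaps of widths $w_1,w_2$. The branch through $C_i$ crosses gaps of widths $w_{2,i},w_{1,i}$.

The top and bottom of each island are rational. They lie between $Cm\rho$ and $2Cm\rho$ above and below its skeleton point, for a large constant $C$ chosen before $\kappa_1$. Every island is within $O(m\rho)\le\rho_0$ of its skeleton point. For small $\kappa_1$, a segment between the islands of an intended pair misses all obstacles and all other islands.

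Let
$$x_s=(0,0),\qquad x_g=\big(mW,\ mWp/q+mR_0+\delta t\big),$$
with the last coordinate rounded to within $\beta$. These points lie on the left sides of islands $A_0$ and $A_m$. Set
$$c_0=mG_0+\langle(q,p),x_g\rangle=U(A_m)+O(m\rho).$$
Enclose the construction in a box whose boundary is farther than $c_0+1$ from $x_s$. The safe zone consists of the islands and the boundary of the box. The scene has polynomial bit length.

### 6.4 Correctness

**Lemma 10.** *If some subset sums to $t$, then $\mathrm{OPT}\le c_0+O(m\beta)$. Otherwise, $\mathrm{OPT}\ge c_0+\Omega(\delta^2/m)-O(m\beta)$.*

**Proof:** For $I\subseteq\{1,\dots,m\}$, follow the branch $C_i$ when $i\in I$, and $B_i$ otherwise. Cross each island in direction $(q,p)$, and each gap of width $w$ by the hop $z(w)$. This path stays within $O(m\rho)$ of the corresponding skeleton path, so it meets the islands if $C$ is large.

It ends on the left side of island $A_m$. By (7), its reduced cost is $mG_0$ and its drift is $mR_0+\delta\sum_{i\in I}a_i$, each up to $m\beta$. If $\sum_{i\in I}a_i=t$, a final safe segment of length $O(m\beta)$ reaches $x_g$. This proves the first claim.

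Now suppose that no subset sums to $t$. We may assume $\mathrm{OPT}\le c_0+1$, so an optimal path avoids the boundary of the box. Islands are convex, so the path never returns to one it has left. It therefore has at most $3m$ excursions.

An intended excursion from $X$ to $Y$ costs at least $U(Y)-U(X)-O(m\rho)$. If some excursion is unintended, Lemma 9 and telescoping give
$$\mathrm{OPT}\ge U(A_m)+\kappa-O(m^2\rho)\ge c_0+\kappa/2.$$

Otherwise the path follows the branches of some set $I$. It has $2m$ excursions and $2m+1$ safe segments, some possibly of length zero. We assign each piece a *deviation* $e$, and show that the piece pays $\Omega(e^2)$ extra.

For a safe segment with displacement $\xi\neq0$, let $e$ be its drift. Since $|\xi|\le1$, its reduced cost is
$$|\xi|-\langle(q,p),\xi\rangle\ge\frac{q^2e^2}{2|\xi|}=\Omega(e^2).$$

For an excursion with displacement $(w,y)$ across a gap of width $w^*$, let $e$ be its drift minus $R(w^*)$. That is,
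$$e=(y-y(w))+(R(w)-R(w^*)).$$
Here $w\ge w^*$, and $(w,y)$ lies in a fixed compact subset of $\{w>0\}$. Since $G'>0$ and $H_{yy}>0$, its reduced cost is at least
$$H(w,y)\ge G(w^*)+\Omega(w-w^*)+\Omega\big((y-y(w))^2\big)\ge G(w^*)+\Omega(e^2).$$

The total drift is fixed by $x_g$. By (7),
$$\sum e=\delta\Big(t-\sum_{i\in I}a_i\Big)+O(m\beta),$$
so $|\sum e|\ge\delta/2$. The Cauchy–Schwarz inequality gives $\sum e^2=\Omega(\delta^2/m)$. Summing reduced costs and using (7) once more proves the second claim. □

**Proof of Theorem 3:** For small $\kappa_3$, the two bounds of Lemma 10 differ by $\Omega(\delta^2/m)$. A rational between them can be computed in polynomial time, which proves NP-hardness.

Since $c_0=\Theta(m)$, the relative gap is $\Omega(m^{-6}S^{-2})$. The logarithm of its inverse is polynomial in the length of the Subset Sum instance. An algorithm with the guarantee of Theorem 1 would therefore solve Subset Sum in polynomial time. □

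## 7 Conclusions and future work

For the exponential penalty, the loss of optimal substructure does not by itself prevent high-precision planning in the plane. Sheltered scenes retain an uncrossing inequality, and that is enough. The problem becomes NP-hard once obstacles can separate paths without offering cover.

Several questions remain. Theorem 1 does not decide exactly whether OPT is at most a given rational, since that requires comparing sums of radicals and exponentials. Our reduction shows weak NP-hardness, and we do not know whether hardness persists for polynomially bounded integer coordinates. We also made no attempt to optimize the polynomials in the running times.

Finally, helicity and the inequality of Theorem 3(b) together classify the penalties $1+x^k$ in sheltered scenes. A classification of all penalties is open.
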